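\documentclass[12pt,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Operator monotone transport and loss of entanglement]{Operator monotone transport of the free Jacobi process and loss of entanglement for sums of unitary Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni and Hamdi introduced the random state obtained by superposing, with equal weights, $k\geq 2$ Bell states rotated by independent unitary Brownian motions. We ask whether its entanglement can only decrease with time, and we prove that this is so in the large size limit. The reason is a property of the free Jacobi process started at the unit: its spectral distribution at any time is the image of its distribution at any later time under an operator monotone function. It follows that the limiting R\'enyi entropies of positive order decrease strictly. Moreover, local operations and classical communication turn the state at a fixed time into the state at a fixed later time, with an error vanishing as the size grows. We also compute the optimal probability of the reverse conversion with vanishing error. It is zero exactly when the closed time interval contains the instant at which the limiting spectrum reaches the origin.
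\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and Motivation}

\subsection{Comparing entangled states}
The Schmidt coefficients of a unit vector $\psi\in\C^N\otimes\C^N$ are the eigenvalues $\lambda_1\leq\dots\leq\lambda_N$ of its reduced density matrix. By Nielsen's theorem (\cite{Nie}), local operations and classical communication (LOCC) can turn $\psi$ into $\varphi$ with certainty if and only if
\begin{equation}\label{Nielsen}
\lambda_1(\varphi)+\dots+\lambda_l(\varphi)\leq \lambda_1(\psi)+\dots+\lambda_l(\psi),\qquad 1\leq l\leq N.
\end{equation}
In that case $\psi$ is at least as entangled as $\varphi$ for every measure of entanglement. Otherwise the conversion may still succeed with some probability, whose optimal value was found by Vidal (\cite{Vid}). Condition \eqref{Nielsen} is restrictive: two independent uniform states of large size are incomparable with probability tending to one (\cite{JKM}).

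\subsection{A superposition of Brownian Bell states}
Fix $k\geq2$. Let $U^1_t(N),\dots,U^k_t(N)$ be independent Brownian motions in the unitary group, started at the identity $I$ and scaled to have mean $e^{-t/2}I$. If $\psi(N)$ is the Bell state, set
\begin{equation*}
G^k_t(N):=U^1_t(N)+\dots+U^k_t(N),\qquad
\psi_t(N):=\frac{(G^k_t(N)\otimes I)\psi(N)}{\|(G^k_t(N)\otimes I)\psi(N)\|}.
\end{equation*}
The reduced state of $\psi_t(N)$ is $G^k_t(N)G^k_t(N)^{\star}$ divided by its trace. This is the dynamical density matrix $\widetilde W^k_t(N)$ of Demni and Hamdi (\cite{DH1}). It leads from the maximally entangled state at $t=0$ to the ensemble of \cite{ZPNC} at $t=\infty$. Our question, which we have not found in the literature, is the following.
\begin{quote}
\emph{For large $N$, is the entanglement of $\psi_t(N)$ lost monotonically in the sense of \eqref{Nielsen}? If so, with what probability can the loss be undone?}
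\end{quote}
No general principle answers it. Each $U^j_t(N)$ acts locally, but the entanglement of a superposition is not determined by that of its terms (\cite{LPS}). Indeed, monotonicity fails for the sum of two Brownian motions with unequal positive weights (Section \ref{Conclusion}).

\subsection{The free Jacobi process}
Let $(U_t)_{t\geq0}$ be a free unitary Brownian motion (\cite{Bia1}) in a tracial $W^{\star}$-probability space $(\mathscr A,\tau)$. Let $P\leq Q$ be projections such that $\{P,Q\}$ is $\star$-free from it, and assume
\begin{equation*}
0<p:=\tau(P)\leq q:=\tau(Q)<1 .
\end{equation*}
The free Jacobi process is $J_t:=PU_tQU_t^{\star}P$. We write $\mu_t$ for its spectral distribution in $(P\mathscr AP,\tau/p)$ and $m_n(t)$ for its moments. It starts at the unit $P$, so $\mu_0=\delta_1$. As $t\to\infty$, $\mu_t$ tends to the Wachter distribution $\mu_\infty$, which has no atom at the origin. When $P=Q$ has trace $1/k$, Proposition 1 of \cite{DH1} identifies the large size limit of $N\widetilde W^k_t(N)$ with $J_t/m_1(t)$ in distribution.

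The measure $\mu_t$ was determined in \cite{DHH} for $p=q=1/2$. Its Lebesgue decomposition and its regularity were studied in \cite{CK,IU,Ham}. For $p=q$, the characteristic curves of its evolution equation were integrated in \cite{DH1,DH2}, and this yields the moment generating function near the origin. These works describe $\mu_t$ at a given time. Our question requires a comparison between two times.

\subsection{Main results}
Our main result (Theorem \ref{Th1}) states that for all $0<p\leq q<1$ and $0\leq s\leq t\leq\infty$,
\begin{equation*}
J_s\ \text{ has the same distribution as }\ f(J_t)
\end{equation*}
for some \emph{operator monotone} function $f:(0,\infty)\to(0,\infty)$ with $f(1)=1$. In the language of Kubo and Ando (\cite{KA}), $J_s$ is distributed as an operator mean of $J_0$ and $J_t$. Two atomless distributions are always related by an increasing map. The point is that here this map continues to a self-map of the upper half-plane.

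Operator monotone functions are concave. When $p+q\leq1$, we deduce that the ratio of a higher quantile of $\mu_t$ to a lower one increases strictly with time, and that $J_t/m_1(t)$ increases in the convex order (Corollary \ref{Cor1}). For $p=q=1/k$, all the limiting R\'enyi entropies of positive order therefore decrease strictly (Corollary \ref{Cor2}).

Theorem \ref{Th2} then answers the question. For fixed $s<t$ and almost surely, LOCC turn $\psi_s(N)$ into $\psi_t(N)$ with an error vanishing as $N\to\infty$. There is no error at all for large $N$ if $s$ is smaller than
\begin{equation}\label{tc}
t_c:=\frac{k}{k-2}\log(k-1)\qquad(t_c:=2\ \text{ if }k=2).
\end{equation}
We also find the optimal asymptotic probability of going back from $\psi_t(N)$ to $\psi_s(N)$ with vanishing error. It is zero if $s\leq t_c\leq t$, and lies strictly between zero and one otherwise. Time can thus be reversed with positive probability before $t_c$ and after $t_c$, but not across $t_c$. The approximate forward conversion extends to initial states whose rescaled Schmidt coefficients are bounded and have a limiting distribution (Proposition \ref{Initial}).

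The proof rests on one observation: the velocity of the logarithm of the spectrum is the mean of two branches of a single function, and this mean has nonnegative imaginary part in the upper half-plane. The arrangement of the branches, with a second cut along the negative half-line, is modelled on the one found in \cite{KMW} for non-intersecting squared Bessel paths. We control it with a conformal map onto a comb, a classical device for entire functions with real zeros (\cite{EY}). The transport maps then solve a radial L\"owner equation. Such equations also occur in \cite{IU,Ham}, where they govern subordination maps defined off the spectrum. Ours moves the spectrum itself.

Section \ref{Char} constructs the two branches and Section \ref{Transport} proves the transport theorem. Section \ref{Ent} contains the application to entanglement. The facts we need about approximate conversions are proved in an appendix.

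\section{Global analysis of the characteristic curves}\label{Char}

We write $\C^{\pm}$ for the open upper and lower half-planes and $\mathscr S:=\C\setminus(-\infty,0]$. Logarithms and square roots on $\mathscr S$ are the principal ones. A dot denotes a time derivative. Set
\begin{equation*}
a:=q-p\geq0,\qquad b:=1-p-q,\qquad \kappa:=4p(1-q)=(1-a)^2-b^2>0 .
\end{equation*}

\subsection{Reduction to a linear equation}
For all ranks, the moments satisfy (\cite{Dem,DHH})
\begin{equation*}
\dot m_n=-nm_n+nqm_{n-1}+np\sum_{j=0}^{n-2}m_{n-j-1}(m_j-m_{j+1}),\qquad n\geq1.
\end{equation*}
In particular $m_1(t)=q+(1-q)e^{-t}$ is strictly decreasing. Let $C_t(z):=\int(z-x)^{-1}\mu_t(dx)$ and define, on $\C\setminus[0,1]$,
\begin{align*}
V_t(z)&:=(1-2p)z-a+2pz(z-1)C_t(z),\\
\omega_t(z)&:=4p\left[((1-2p)z-a)C_t(z)+pz(z-1)C_t(z)^2-(1-p)\right].
\end{align*}
At infinity, $V_t(z)=z+O(1)$ and $\omega_t(z)=O(1/z)$, uniformly in $t$. Comparing coefficients shows that the moment equations amount to the first identity below, and the second follows from it by the chain rule:
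\begin{equation}\label{pde}
4p\,\partial_tC_t=\partial_z\omega_t,\qquad \partial_t\omega_t=V_t\,\partial_z\omega_t,\qquad |z|>1 .
\end{equation}
Expanding the square and using $1-2p=a+b$, we also have
\begin{equation}\label{square}
V_t(z)^2=(1+\omega_t(z))\,z(z-1)+b^2z+a^2(1-z).
\end{equation}
The initial values are $V_0(z)=z-a$ and $\omega_0(z)=\kappa/(z-1)$.

For $\zeta\neq0$ and $\eta^2=1+\zeta$, put
\begin{equation*}
D_t(\zeta):=\cosh\frac{\eta t}{2}-\frac1\eta\sinh\frac{\eta t}{2},\qquad
E_t(\zeta):=\left(1+\frac\kappa\zeta\right)D_t(\zeta)+\frac{2a}{\eta}\sinh\frac{\eta t}{2},\qquad Z_t:=D_tE_t .
\end{equation*}
The functions $D_t$ and $\zeta E_t$ are entire in $\zeta$ and real on $\R$. As functions of time, $D$ and $E$ solve
\begin{equation}\label{linear}
\ddot y=\frac{1+\zeta}{4}\,y,
\end{equation}
with $D_0=1$, $\dot D_0=-1/2$, $E_0=1+\kappa/\zeta$ and $\dot E_0=a-E_0/2$. The next lemma says that $t\mapsto Z_t(\zeta)$ is a characteristic curve. For $p=q$ it is a reformulation of the computation in \cite[Section 2]{DH2}.

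\begin{lem}\label{Lem1}
Fix $t>0$. For all sufficiently small $\zeta\neq0$,
\begin{equation}\label{local}
\omega_t(Z_t(\zeta))=\zeta,\qquad V_t(Z_t(\zeta))=-\dot Z_t(\zeta).
\end{equation}
Moreover, for every $\zeta\neq0$,
\begin{equation}\label{energy}
\dot Z_t^2=(1+\zeta)Z_t(Z_t-1)+b^2Z_t+a^2(1-Z_t).
\end{equation}
\end{lem}

\begin{proof}
For small $\zeta$, the solution of $\dot z(r)=-V_r(z(r))$, $z(0)=1+\kappa/\zeta$, exists on $[0,t]$. It stays in a neighborhood of infinity where $V_r$ does not vanish. By \eqref{pde}, $\omega_r(z(r))$ is constant, hence equal to $\zeta$. Insert this in \eqref{square}, differentiate in $r$ and divide by $2\dot z$:
\begin{equation*}
\ddot z=(1+\zeta)\left(z-\frac12\right)+\frac{b^2-a^2}{2}.
\end{equation*}
Thus $\dddot z=(1+\zeta)\dot z$. Any product of two solutions of \eqref{linear} satisfies the same equation. Furthermore $z(0)=Z_0$, $\dot z(0)=a-E_0=\dot Z_0$ and
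\begin{equation*}
\ddot Z_0=\frac{2+\zeta}{2}E_0-a,\qquad \ddot z(0)-\ddot Z_0=\frac{\kappa-(1-a)^2+b^2}{2}=0 .
\end{equation*}
Hence $z(r)=Z_r(\zeta)$. This proves \eqref{local}, and \eqref{energy} for small $\zeta$. Analytic continuation gives \eqref{energy} in general.
\end{proof}

\begin{lem}\label{Lem2}
For $t>0$, the function $M_t:=\dot Z_t/Z_t$ maps $\C^+$ into $\C^+$. There is an infinite sequence $0<d_1\leq d_2\leq\cdots$, depending on $t$, such that $\sum_j1/d_j<\infty$ and
\begin{equation}\label{product}
Z_t(\zeta)=\frac{\kappa e^{-t}}{\zeta}\prod_{j\geq1}\left(1+\frac{\zeta}{d_j}\right).
\end{equation}
\end{lem}

\begin{proof}
Let $\zeta\in\C^+$. Every solution of \eqref{linear} satisfies
\begin{equation*}
\frac{d}{dt}\im(\dot y\,\overline y)=\frac{\im\zeta}{4}|y|^2 .
\end{equation*}
At time zero, $\im(\dot y\overline y)$ equals $0$ for $y=D$ and $a\kappa\im\zeta/|\zeta|^2\geq0$ for $y=E$. It is therefore positive for $t>0$ in both cases. So $Z_t$ has no zero in $\C^+$, and $M_t=\dot D_t/D_t+\dot E_t/E_t$ has positive imaginary part there. By symmetry $Z_t$ has no zero in $\C^-$.

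For $\zeta\geq0$ we may take $\eta\geq1$. Then $D_t\geq e^{-\eta t/2}$ and $\zeta E_t>0$. The entire function $\zeta Z_t$ thus has only negative zeros, and it equals $\kappa e^{-t}$ at the origin. It has order at most $1/2$ and grows faster than any polynomial along $(0,\infty)$. Hadamard's factorization theorem gives \eqref{product}.
\end{proof}

\subsection{Two inverse branches}
We now fix $t>0$ and omit it from the notation when possible. On $\mathscr S$, define the logarithm of $Z$
\begin{equation*}
L(\zeta):=\log(\kappa e^{-t})-\log\zeta+\sum_{j\geq1}\log\left(1+\frac\zeta{d_j}\right).
\end{equation*}
For $\zeta\in\C^+$,
\begin{equation}\label{arg}
\im L(\zeta)=-\arg\zeta+\sum_{j\geq1}\arg(\zeta+d_j)>-\pi .
\end{equation}
The restriction of $L$ to $\C^+$ extends continuously to the real line, except at $0$ and at the points $-d_j$, where $|L|$ tends to infinity. On the real line, $\im L$ equals $0$ on $(0,\infty)$, $-\pi$ on $(-d_1,0)$, and $(j-1)\pi$ on $(-d_{j+1},-d_j)$. Set
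\begin{equation}\label{edges}
x_-(t):=\max_{[-d_2,-d_1]}Z_t\geq0,\qquad x_+(t):=\min_{(0,\infty)}Z_t>0 .
\end{equation}
Since $Z$ tends to $+\infty$ at both ends of $(0,\infty)$, the real boundary values of $L$ are the numbers $\log x$ with $x\in(0,x_-]\cup[x_+,\infty)$.

\begin{lem}\label{Lem3}
The map $L$ is univalent in $\C^+$ and $x_-<x_+$. For $z\in\mathscr S$, the point $\log z$ lies in $L(\C^+)$ if and only if $z$ belongs to
\begin{equation*}
\mathscr D:=\C^+\cup\C^-\cup(x_-,x_+).
\end{equation*}
The holomorphic map $\Lambda:\mathscr D\to\C^+$, $\Lambda(z):=L^{-1}(\log z)$, is bounded on bounded sets.
\end{lem}

\begin{proof}
On the convex strip $0<\im y<\pi$, the derivative of $y\mapsto L(e^y)$ is $-1+\sum_je^y/(e^y+d_j)$, which has positive imaginary part. Integrating it along segments proves univalence.

Let $\zeta\to\infty$ in $\C^+$. If $\re\zeta\geq0$, then $|Z(\zeta)|\geq\kappa e^{-t}|\zeta|/(d_1d_2)$, so $\re L\to+\infty$. If $\re\zeta\leq0$, each of the infinitely many positive terms $\arg(\zeta+d_j)$ has lower limit at least $\pi/2$, so $\im L\to+\infty$. This gives the last assertion.

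Together with univalence, it also shows that the boundary of the domain $\Omega:=L(\C^+)$ is exactly the set of finite boundary values of $L$ on $\R$. Hence $\partial\Omega$ misses the strips $-\pi<\im y<0$ and $0<\im y<\pi$, and $\R\setminus\partial\Omega=\{\log x:x_-<x<x_+\}$. As $y$ runs over $(0,\infty)$, $\im L(iy)$ goes from $-\pi/2$ to $+\infty$. So $\Omega$ meets both strips and the interval $\R\setminus\partial\Omega$, which is therefore nonempty. These three sets are connected and avoid $\partial\Omega$, so they are contained in $\Omega$.
\end{proof}

For small $y>0$ we have $\im L(iy)\in(-\pi,0)$, so $Z(iy)\in\C^-$ and $\Lambda(Z(iy))=iy$. By \eqref{local} and the identity theorem, $\Lambda=\omega$ in $\C^-$. We thus have two functions on the upper half-plane,
\begin{equation*}
\omega(z)=\overline{\Lambda(\overline z)}\in\C^-,\qquad \omega^\sharp(z):=\Lambda(z)\in\C^+,\qquad z\in\C^+,
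\end{equation*}
and they satisfy
\begin{equation}\label{branches}
Z(\omega(z))=Z(\omega^\sharp(z))=z,\qquad V(z)=-\dot Z(\omega(z))=-zM(\omega(z)).
\end{equation}
From now on, values at real points are limits from $\C^+$.

\begin{lem}\label{Lem4}
The functions $\omega$ and $\omega^\sharp$ extend continuously to $\C^+\cup\R$, with values in $\C\setminus\{0\}$. Moreover:
\begin{enumerate}
\item[(a)] on $(x_-,x_+)$ they are non real and conjugate to each other;
\item[(b)] on $[0,x_-]\cup[x_+,\infty)$ both are real;
\item[(c)] on $(-\infty,0)$ the function $\omega$ is real;
\item[(d)] $\omega(0)=-d_1$ and $\omega^\sharp(0)=-d_2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x\in\R$. By Lemma \ref{Lem3}, the cluster set of $\Lambda$ at $x$ from either half-plane is compact and connected. It lies in the discrete set $Z^{-1}(x)$, so it is a single point. This proves the continuous extension. Statement (a) holds because $\Lambda$ is holomorphic across $(x_-,x_+)$.

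If a limit of $\Lambda$ at $x\neq0$ is not real, then the corresponding limit of $\log z$ belongs to $L(\C^+)$. For $x>0$ this forces $x\in(x_-,x_+)$. For $x<0$ and a limit from $\C^-$, it contradicts \eqref{arg}. Since the zeros of $Z$ are real, (b) and (c) follow.

Finally, let $-d$ be a zero of multiplicity $n$, say $d=d_j=\dots=d_{j+n-1}$. By \eqref{arg}, the limit points of $\im L$ at $-d$ lie in $[(j-2)\pi,(j+n-2)\pi]$. This interval contains $-\pi/2$ only if $d=d_1$, and contains $\pi/2$ only if $d=d_2$. Letting $z\to0$ along the two imaginary half-axes gives (d).
\end{proof}

We need the following description of $\mu_t$ as a tool. For the atoms and the absolutely continuous part with general initial data, see \cite{Ham}.

\begin{pro}\label{Density}
Let $t>0$. Then $x_+\leq1$ and $\mu_t(\{0\})=0$. On $(0,1)$, the measure $\mu_t$ has the continuous density
\begin{equation}\label{rho}
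\rho_t(x)=\frac{\im V_t(x)}{2\pi p\,x(1-x)},
\end{equation}
which is positive exactly on $(x_-,x_+)$. If $p+q\leq1$, then $\mu_t(\{1\})=0$.
\end{pro}

\begin{proof}
By \eqref{branches} and Lemma \ref{Lem4}, $V$ is continuous on $\C^+\cup\R$. Stieltjes inversion gives \eqref{rho}. By Lemmas \ref{Lem2} and \ref{Lem4}, $\im V$ is positive on $(x_-,x_+)$ and zero elsewhere on $\R$. Since $V$ is real on $(1,\infty)$, we get $x_+\leq1$. Vertical limits in the definition of $V$ give
\begin{equation*}
V(0)=-a-2p\mu_t(\{0\}),\qquad V(1)=b+2p\mu_t(\{1\}).
\end{equation*}
By \eqref{square} their squares are $a^2$ and $b^2$. As $a\geq0$, and $b\geq0$ when $p+q\leq1$, the claims on atoms follow.
\end{proof}

\section{Operator monotone transport}\label{Transport}

\subsection{The velocity field}
We write $f_{\#}\mu$ for the image of a measure $\mu$ under a map $f$. By L\"owner's theorem, a real function on $(0,\infty)$ is operator monotone if and only if it extends holomorphically to $\mathscr S$ with nonnegative imaginary part in $\C^+$. Such a function is concave (see \cite[Chapter V]{Bha}).

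\begin{teo}\label{Th1}
Let $P\leq Q$ have traces $0<p\leq q<1$. There exist univalent maps $f_{s,t}:\mathscr S\to\mathscr S$, $0<s\leq t<\infty$, which fix $1$, send each of $\C^+$ and $(0,\infty)$ into itself, and satisfy
\begin{equation*}
\mu_s=(f_{s,t})_{\#}\mu_t,\qquad f_{r,s}\circ f_{s,t}=f_{r,t}\quad(0<r\leq s\leq t).
\end{equation*}
Moreover, for all $0\leq s\leq t\leq\infty$ there is an operator monotone function $f:(0,\infty)\to(0,\infty)$ such that $f(1)=1$ and $\mu_s=f_{\#}\mu_t$.
\end{teo}

The maps $f_{s,t}$ will be the backward flow of the vector field
\begin{equation*}
v_t(z):=zg_t(z),\qquad g_t(z):=\frac{M_t(\omega_t(z))+M_t(\omega^\sharp_t(z))}{2},\qquad z\in\C^+ .
\end{equation*}
The two terms of $g_t$ have imaginary parts of opposite signs. The main step is to show that the second one dominates.

\begin{pro}\label{Pick}
For every $t>0$ there is a finite positive measure $\sigma_t$ on $[0,1]$ such that
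\begin{equation}\label{rep}
g_t(z)=\int_{[0,1]}\frac{z-1}{1-\lambda+\lambda z}\,\sigma_t(d\lambda).
\end{equation}
This formula extends $g_t$ to $\mathscr S$. The mass of $\sigma_t$ is locally bounded in $t>0$, and $(t,z)\mapsto g_t(z)$ is continuous on $(0,\infty)\times\mathscr S$.
\end{pro}

\begin{proof}
\emph{Step 1: boundary values.} By \eqref{branches}, $2v=\dot Z\circ\omega+\dot Z\circ\omega^\sharp$. So $v$ is continuous on $\C^+\cup\R$, and so is $g$ away from the origin. By Lemma \ref{Lem4} (a) and (b), $g$ is real on $(0,\infty)$. By (c) and Lemma \ref{Lem2}, $\im g\geq0$ on $(-\infty,0)$. In $\C^+$ we have
\begin{equation*}
2\im g(z)\geq\im M(\omega(z))=-\im\frac{V(z)}{z},
\end{equation*}
and the right-hand side tends to zero at infinity.

\emph{Step 2: $v(0)=0$.} By Lemma \ref{Lem4} (d), $2v(0)=\dot Z(-d_1)+\dot Z(-d_2)$. By \eqref{energy}, $\dot Z=\pm a$ at every zero of $Z$, which settles the case $a=0$. If $a>0$, every zero of $Z$ is a pole of $M$ of the same order. The real poles of a meromorphic function preserving $\C^+$ are simple and have negative residues. Hence the zeros of $Z$ are simple and $\dot Z/Z'<0$ at each of them. Since $Z'$ has opposite signs at the consecutive zeros $-d_1$ and $-d_2$, so does $\dot Z$, and the two terms cancel.

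\emph{Step 3: $\im g\geq0$ in $\C^+$.} The function $h(w):=-\im g(-1/w)$ is harmonic in $\C^+$. By Step 1, its upper limit is at most zero at every real point. By Step 2, $h(w)=o(|w|)$ at infinity. The Phragm\'en--Lindel\"of principle for the half-plane gives $h\leq0$.

\emph{Step 4: $g(1)=0$.} Since $x_+\leq1$, the points $\omega(1)$ and $\omega^\sharp(1)$ are real, and the boundary value of $L$ vanishes at both. They lie in $(0,\infty)$, because $Z\leq x_-<1$ on $[-d_2,-d_1]$. By \eqref{energy}, $M^2=b^2$ at both points. By Lemma \ref{Lem2}, $M'>0$ on $(0,\infty)$. If the points are distinct, the two values of $M$ are distinct, hence opposite, and $g(1)=0$.

Suppose that both points equal $\zeta_*$. As $\omega\neq\omega^\sharp$ throughout $\C^+$, the map $Z$ is not injective near $\zeta_*$, so $Z'(\zeta_*)=0$. The left-hand side of \eqref{energy} is $Z^2M^2$. Differentiating this identity at $\zeta_*$ gives $2M(\zeta_*)M'(\zeta_*)=0$. Thus $g(1)=M(\zeta_*)=0$.

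\emph{Step 5: the representation.} By reflection, $g$ is holomorphic in $\mathscr S$. Steps 3 and 4 and Nevanlinna's representation give
\begin{equation*}
g(z)=\beta(z-1)+\int_{[0,\infty)}\left(\frac1{1+y}-\frac1{z+y}\right)n(dy),
\end{equation*}
where $\beta\geq0$ and $n$ is a positive measure integrating $(1+y)^{-2}$. With $\lambda=1/(1+y)$, the integrand is $\lambda^2(z-1)/(1-\lambda+\lambda z)$. This is \eqref{rep}, with $\sigma_t(\{0\})=\beta$.

\emph{Step 6: dependence on time.} The function $L_t$ is the logarithm of $Z_t$ on $\mathscr S$ which is real on $(0,\infty)$, so it is smooth in $(t,\zeta)$. For non real $z$, $\Lambda_t(z)$ is the only solution of $L_t(\zeta)=\log z$ in $\C^+$, and $L_t'\neq0$ there. By the implicit function theorem, $\Lambda_t(z)$ and $g_t(z)$ are continuous in $t$. Now
\begin{equation*}
\sigma_t([0,1])\leq\int\frac{\sigma_t(d\lambda)}{(1-\lambda)^2+\lambda^2}=\im g_t(i),
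\end{equation*}
so the masses are locally bounded. By \eqref{rep}, $g_t(z)$ is locally bounded on $(0,\infty)\times\mathscr S$, and Vitali's theorem gives joint continuity.
\end{proof}

We next check that $v_t$ does transport the spectrum.

\begin{lem}\label{Lem5}
Let $0<s<t<\infty$ and let $(r,x)\mapsto\phi_r(x)$ be of class $C^1$ on $[s,t]\times[0,1]$. Then
\begin{equation*}
\int\phi_t\,d\mu_t-\int\phi_s\,d\mu_s=\int_s^t\int\left(\partial_r\phi_r+v_r\,\partial_x\phi_r\right)d\mu_r\,dr .
\end{equation*}
\end{lem}

\begin{proof}
Fix a positive time. On $(x_-,x_+)$ we have $v=-\re V$, by Lemma \ref{Lem4} (a) and \eqref{branches}. Taking imaginary parts in \eqref{square} and using \eqref{rho}, we find $\im\omega=4\pi p\,v\rho$ on this interval. Elsewhere on $\R$, $\omega$ is real. Since $\omega$ is continuous on $\C^+\cup\R$ and vanishes at infinity,
\begin{equation*}
\omega(z)=\frac1\pi\int\frac{\im\omega(x)}{x-z}\,dx=-4p\int\frac{v(x)}{z-x}\,\mu(dx).
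\end{equation*}
A possible atom at $1$ does not contribute because $v(1)=0$. Then \eqref{pde} becomes
\begin{equation*}
\partial_rC_r(z)=\int\frac{v_r(x)}{(z-x)^2}\,\mu_r(dx),\qquad\text{that is,}\qquad \dot m_n(r)=\int nx^{n-1}v_r(x)\,\mu_r(dx).
\end{equation*}
This proves the lemma for polynomials in $(r,x)$. They are dense in $C^1$, and $|v_r|\leq\sigma_r([0,1])$ on $[0,1]$ by \eqref{rep}, so the general case follows.
\end{proof}

\subsection{A radial L\"owner equation}

\begin{proof}[Proof of Theorem \ref{Th1}]
For $z\in\mathscr S$, solve backward in time
\begin{equation}\label{flow}
\partial_sf_{s,t}(z)=v_s(f_{s,t}(z)),\qquad f_{t,t}(z)=z .
\end{equation}
Proposition \ref{Pick} ensures local existence and uniqueness. The map $\chi(z):=(\sqrt z-1)/(\sqrt z+1)$ sends $\mathscr S$ conformally onto the unit disc, and \eqref{rep} gives
\begin{equation*}
\chi'(z)v_s(z)=\chi(z)\int_{[0,1]}\frac{\sigma_s(d\lambda)}{(1-\lambda)z^{-1/2}+\lambda z^{1/2}} .
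\end{equation*}
The integral has nonnegative real part, so \eqref{flow} is a radial L\"owner equation in the coordinate $\chi$. In particular $|\chi(f_{s,t}(z))|\leq|\chi(z)|$ for $s\leq t$. The solution stays in a compact subset of $\mathscr S$, hence exists for all $s\in(0,t]$, and it is holomorphic in $z$.

Uniqueness gives univalence and the composition rule. It also gives $f_{s,t}(1)=1$, since $v_s(1)=0$. As $v_s$ is real on $(0,\infty)$, a trajectory which meets this half-line is contained in it. Therefore $f_{s,t}$ sends each of $(0,\infty)$ and $\C^+$ into itself, and it is operator monotone.

Let $\phi$ be a $C^1$ function with compact support in $(0,\infty)$. For $s\leq r\leq t$, set $\phi_r:=\phi\circ f_{r,t}^{-1}$ on $f_{r,t}((0,\infty))$ and $\phi_r:=0$ elsewhere. The map $(r,x)\mapsto(r,f_{r,t}(x))$ is a $C^1$ diffeomorphism of $[s,t]\times(0,\infty)$ onto a relatively open subset of that set. So $(r,x)\mapsto\phi_r(x)$ is $C^1$, with compact support in $[s,t]\times(0,\infty)$. It is constant along trajectories, hence $\partial_r\phi_r+v_r\partial_x\phi_r=0$. Lemma \ref{Lem5} yields
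\begin{equation*}
\int\phi_s\,d\mu_s=\int\phi\,d\mu_t .
\end{equation*}
Thus the restriction of $\mu_s$ to $f_{s,t}((0,\infty))$ is the image of the restriction of $\mu_t$ to $(0,\infty)$. The latter has mass one by Proposition \ref{Density}, and so $\mu_s=(f_{s,t})_{\#}\mu_t$.

It remains to treat the extreme times. For $s=t$ take the identity, and for $s=0$ take $f\equiv1$. Let $0<s<t=\infty$. The bound $|\chi\circ f_{s,r}|\leq|\chi|$ and Montel's theorem give $r_n\to\infty$ such that $f_{s,r_n}$ converges locally uniformly to a map $f:\mathscr S\to\mathscr S$. This map is positive and operator monotone on $(0,\infty)$, and it fixes $1$. Since $\mu_{r_n}\to\mu_\infty$ and $\mu_\infty(\{0\})=0$, we obtain $\mu_s=f_{\#}\mu_\infty$.
\end{proof}

\begin{rem}
For $p=q=1/2$, $J_s$ is distributed as $(2+U_{2s}+U_{2s}^{\star})/4$ (\cite{DHH}). Let $\vartheta_s$ be the increasing map which carries the uniform distribution on $[0,\pi]$ to the distribution of $|\arg U_{2s}|$. Theorem \ref{Th1} with $t=\infty$ says that $\cos^2(u/2)\mapsto\cos^2(\vartheta_s(u)/2)$ extends to an operator monotone function on $(0,\infty)$.
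\end{rem}

\subsection{Quantiles and convex order}
Assume $p+q\leq1$ and let $X_t$ be the quantile function of $\mu_t$. For $0<t<\infty$, Proposition \ref{Density} shows that $X_t$ is an increasing homeomorphism from $[0,1]$ onto $[x_-(t),x_+(t)]$. The explicit Wachter density shows that $X_\infty$ is continuous and strictly increasing as well. At time zero, $X_0\equiv1$ and we set $x_-(0):=1$. Finally, let
\begin{equation*}
Y_t:=X_t/m_1(t),\qquad\text{so that}\qquad\int_0^1Y_t=1 .
\end{equation*}

\begin{cor}\label{Cor1}
Assume $p+q\leq1$ and let $0\leq s<t\leq\infty$. Then $Y_t/Y_s$ is strictly increasing on $(0,1]$. Consequently,
\begin{equation}\label{Lorenz}
\Pi_{s,t}:=\lim_{\xi\downarrow0}\frac{Y_t(\xi)}{Y_s(\xi)}<1<\frac{Y_t(1)}{Y_s(1)},\qquad
\int_0^\xi Y_t<\int_0^\xi Y_s\quad(0<\xi<1),
\end{equation}
and $\int_0^1\Phi(Y_s)<\int_0^1\Phi(Y_t)$ for every continuous strictly convex function $\Phi$ on $[0,\infty)$.
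\end{cor}

\begin{proof}
With $f$ as in Theorem \ref{Th1}, we have $X_s=f\circ X_t$ on $(0,1]$. Since $f$ is positive and concave, $x/f(x)$ is nondecreasing. It is not constant, for otherwise $f(x)=x$ and $m_1(s)=m_1(t)$. Being analytic, it is strictly increasing, and so is $Y_t/Y_s$.

As $Y_s$ and $Y_t$ have the same integral, their ratio crosses the value one at a single point $\xi_0\in(0,1)$. This gives \eqref{Lorenz}. Put $y_0:=Y_s(\xi_0)$. Subtracting from $\Phi$ a supporting line at $y_0$, we may assume that $\Phi$ decreases strictly on $[0,y_0]$ and increases strictly on $[y_0,\infty)$. Now $Y_t<Y_s\leq y_0$ on $(0,\xi_0)$ and $Y_t>Y_s\geq y_0$ on $(\xi_0,1]$. Hence $\Phi(Y_t)>\Phi(Y_s)$ almost everywhere.
\end{proof}

\section{Entanglement of the dynamical state}\label{Ent}

In this section $P=Q$ and $p=q=1/k$, so that
\begin{equation*}
a=0,\qquad b=\frac{k-2}{k},\qquad \kappa=1-b^2,\qquad m_1(t)=\frac{1+(k-1)e^{-t}}{k},\qquad Z_t=\left(1+\frac\kappa\zeta\right)D_t^2 .
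\end{equation*}

\subsection{Schmidt profiles and entropies}
The \emph{profile} of a unit vector of $\C^N\otimes\C^N$ is the function on $[0,1]$ equal to $N\lambda_l$ on $((l-1)/N,l/N]$ and to $N\lambda_1$ at zero. Let $Y^N_t$ be the profile of $\psi_t(N)$.

By \cite[Theorem 1.4]{CDK}, adjoining an independent unitary Brownian motion to a strongly convergent family of random matrices preserves strong convergence, and its limit is a free unitary Brownian motion free from the limit of the family. Strong convergence means almost sure convergence of the normalized trace and of the norm of every $\star$-polynomial. Apply this $k$ times and use \cite[Proposition 1]{DH1}. Almost surely, the spectral distribution of $N\widetilde W^k_t(N)$ converges to that of $J_t/m_1(t)$, and its extreme eigenvalues converge to the endpoints of the support. Hence $Y_t^N\to Y_t$ pointwise on $[0,1]$. These functions are monotone and the limit is continuous, so for fixed $t\geq0$
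\begin{equation}\label{uniform}
\sup_{[0,1]}|Y^N_t-Y_t|\longrightarrow0\qquad\text{almost surely.}
\end{equation}

Let $S_\beta:=(1-\beta)^{-1}\log\sum_l\lambda_l^\beta$ be the R\'enyi entropy of entanglement, with the usual conventions for $\beta=1$ and $\beta=\infty$.

\begin{cor}\label{Cor2}
For every $\beta\in(0,\infty]$ and $t\geq0$, $S_\beta(\psi_t(N))-\log N$ converges almost surely. The limit is a strictly decreasing function of $t$.
\end{cor}

\begin{proof}
By \eqref{uniform}, the limit is $-\int_0^1Y_t\log Y_t$ for $\beta=1$, $-\log Y_t(1)$ for $\beta=\infty$, and $(1-\beta)^{-1}\log\int_0^1Y_t^\beta$ otherwise. Corollary \ref{Cor1} applies in each case.
\end{proof}

\subsection{Forward and backward conversions}
Consider two sequences of unit vectors $\phi(N),\varphi(N)\in\C^N\otimes\C^N$. We call $\theta\in(0,1]$ \emph{achievable} from $\phi$ to $\varphi$ if there are LOCC protocols, acting on one copy of $\phi(N)$, such that:
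\begin{itemize}
\item the probability that they announce success tends to $\theta$;
\item given success, the fidelity of their output with $\varphi(N)$ tends to one.
\end{itemize}
Zero is achievable by convention. As in the theorems of Nielsen and Vidal, the protocols may depend on the two states. For $t\geq t_c$, let $\gamma_t$ be the largest real solution of
\begin{equation*}
\gamma=\tanh(\gamma t/2).
\end{equation*}

\begin{teo}\label{Th2}
Fix $k\geq2$ and $0\leq s<t<\infty$. Almost surely, the following statements hold.
\begin{enumerate}
\item[(i)] LOCC turn $\psi_s(N)$ with certainty into a unit vector whose distance to $\psi_t(N)$ tends to zero.
\item[(ii)] If $s<t_c$, then for all large $N$, LOCC turn $\psi_s(N)$ with certainty into $\psi_t(N)$ itself.
\item[(iii)] The largest number achievable from $\psi_t$ to $\psi_s$ is
\begin{equation}\label{Pi}
\Pi_{s,t}=\frac{1+(k-1)e^{-s}}{1+(k-1)e^{-t}}\times
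\begin{cases}
x_-(t)/x_-(s), & t<t_c,\\[3pt]
0, & s\leq t_c\leq t,\\[3pt]
\dfrac{k^2\gamma_s^2-(k-2)^2}{k^2\gamma_t^2-(k-2)^2}, & t_c<s,
\end{cases}
\end{equation}
where $t_c$ and $x_-$ are given by \eqref{tc} and \eqref{edges}. In the first and third cases, $0<\Pi_{s,t}<1$.
\end{enumerate}
\end{teo}

Besides the appendix, the proof needs the behavior of the quantile function at the origin.

\begin{lem}\label{Lem6}
If $t<t_c$, then $x_-(t)>0$. If $t\geq t_c$, then $x_-(t)=0$ and
\begin{equation*}
\lim_{\xi\downarrow0}\frac{\xi^2}{X_t(\xi)}=\frac{k^2(\gamma_t^2-b^2)}{\pi^2}.
\end{equation*}
Here $\gamma_{t_c}=b$, and $\gamma_t>b$ for $t>t_c$.
\end{lem}

\begin{proof}
We may assume $t>0$. The interval $-\kappa\leq\zeta\leq0$ corresponds to $b\leq\eta\leq1$. There $D_t$ has the sign of $1-\tanh(\eta t/2)/\eta$, the quotient being read as $t/2$ at $\eta=0$. This quotient decreases strictly in $\eta$, increases strictly in $t$, and is smaller than one at $\eta=1$. Since $(1+b)/(1-b)=k-1$, it equals one at $\eta=b$ exactly when $t=t_c$.

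If $t<t_c$, then $D_t>0$ on $[-\kappa,0]$. Hence $d_1=\kappa<d_2$ and $x_->0$.

If $t\geq t_c$, the only zero of $D_t$ in this interval is at $\eta=\gamma_t\geq b$, with equality only for $t=t_c$. Hence $d_1=d_2=1-\gamma_t^2$ and $x_-=0$. Lemma \ref{Lem4} (d) gives $1+\omega_t(0)=\gamma_t^2$, and \eqref{square} gives $V_t(x)^2/x\to b^2-\gamma_t^2$ as $x\downarrow0$. Since $\im V_t\geq0$, it follows from \eqref{rho} that
\begin{equation*}
\sqrt x\,\rho_t(x)\longrightarrow\frac{k}{2\pi}\sqrt{\gamma_t^2-b^2},\qquad
\frac{\mu_t([0,x])}{\sqrt x}\longrightarrow\frac k\pi\sqrt{\gamma_t^2-b^2}.
\end{equation*}
Substituting $x=X_t(\xi)$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th2}]
We work on the event where \eqref{uniform} holds at both times. Statement (i) follows from \eqref{Lorenz} and Lemma \ref{Lem7} (a).

If $s<t_c$, then $Y_s(0)>0$. So \eqref{Lorenz} gives $Y_t(0)<Y_s(0)$ and $Y_t(1)>Y_s(1)$. By continuity and \eqref{uniform}, there is $\varepsilon\in(0,1/2)$ such that for large $N$
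\begin{equation*}
Y^N_t<Y^N_s\ \text{ on }[0,\varepsilon],\qquad Y^N_t>Y^N_s\ \text{ on }[1-\varepsilon,1].
\end{equation*}
The function $\xi\mapsto\int_0^\xi(Y^N_s-Y^N_t)$ vanishes at $0$ and at $1$, so it is nonnegative on these two intervals. On $[\varepsilon,1-\varepsilon]$ it converges uniformly to a positive continuous function. Thus \eqref{Nielsen} holds for large $N$, which proves (ii).

For (iii), let $\Pi_{s,t}$ be the limit defined in \eqref{Lorenz}. Since $Y_t/Y_s$ is increasing, $\Pi_{s,t}Y_s\leq Y_t$. So $\Pi_{s,t}$ is achievable by Lemma \ref{Lem7} (c). Conversely, by Lemma \ref{Lem7} (b), any achievable $\theta$ satisfies
\begin{equation*}
\theta\leq\frac{\int_0^\xi Y_t}{\int_0^\xi Y_s}\leq\frac{Y_t(\xi)}{Y_s(\xi)},\qquad 0<\xi\leq1 .
\end{equation*}
Letting $\xi\downarrow0$ gives $\theta\leq\Pi_{s,t}$.

It remains to compute the limit of $X_t/X_s$ at zero. If $s<t_c$, it is $x_-(t)/x_-(s)$, which vanishes exactly when $t\geq t_c$. If $s\geq t_c$, Lemma \ref{Lem6} shows that it is $(\gamma_s^2-b^2)/(\gamma_t^2-b^2)$, which vanishes exactly when $s=t_c$. Multiplying by $m_1(s)/m_1(t)$ gives \eqref{Pi}.
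\end{proof}

\subsection{Other initial states}
The approximate forward conversion does not require a maximally entangled initial state.

\begin{pro}\label{Initial}
Let $\phi(N)$ be deterministic unit vectors whose reduced states $R_N$ on the first factor satisfy $\sup_N\|NR_N\|<\infty$. Assume that the spectral distribution of $NR_N$ converges weakly. Then Theorem \ref{Th2} (i) remains true when the Bell state is replaced by $\phi(N)$.
\end{pro}

\begin{proof}
Up to normalization, the Schmidt coefficients at time $t$ are the eigenvalues of
\begin{equation*}
R_N^{1/2}G^k_t(N)^{\star}G^k_t(N)R_N^{1/2}.
\end{equation*}
The law of $G^k_t(N)$ is invariant under unitary conjugation, so this matrix is almost surely asymptotically free from $NR_N$ (see \cite[Chapter 4]{MS}). The profiles are bounded, and they converge in $L^1$ to the quantile function of $R^{1/2}y_tR^{1/2}$. Here $R$ is the limit of $NR_N$, and $y_t$ is free from $R$ with quantile function $Y_t$.

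By Corollary \ref{Cor1} and Strassen's theorem (\cite{Str}), we can realize $y_s$ and $y_t$ in a commutative von Neumann algebra $\mathscr B$ so that $\mathbb E[y_t\,|\,y_s]=y_s$. Work in the free product of $\mathscr B$ and $W^{\star}(R)$. Since $\tau(c(y_t-y_s)c')=0$ for $c,c'\in W^{\star}(y_s)$, freeness makes $y_t-y_s$ orthogonal to all words in $y_s$ and $R$. The conditional expectation onto $W^{\star}(y_s,R)$ therefore sends $R^{1/2}y_tR^{1/2}$ to $R^{1/2}y_sR^{1/2}$. By Jensen's trace inequality, the first operator dominates the second in the convex order. In terms of quantile functions, this is the hypothesis of Lemma \ref{Lem7} (a).
\end{proof}

\section{Concluding remarks}\label{Conclusion}

Let $W^k_t$ be the large size limit of $G^k_t(N)G^k_t(N)^{\star}$. The stochastic differential equation derived in \cite{DH1} shows that $e^t(W^k_t-k)$ is a martingale. This makes $e^tm_1(t)(Y_t-1)$ increase in the convex order. It does not yield Corollary \ref{Cor1}, because the factor $e^tm_1(t)$ grows.

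In fact, a weighted sum has the same martingale property and need not lose entanglement monotonically. Take $\alpha>\beta>0$ and two free copies $U^1,U^2$ of the free unitary Brownian motion. The operator $U^1_t(U^2_t)^{\star}$ is distributed as $U_{2t}$, whose spectrum is the whole circle for $t\geq2$ (\cite{Bia2}). After division by its trace, the spectrum of $(\alpha U^1_t+\beta U^2_t)(\alpha U^1_t+\beta U^2_t)^{\star}$ is then
\begin{equation*}
\left[\frac{(\alpha-\beta)^2}{\alpha^2+\beta^2+2\alpha\beta e^{-t}},\ \frac{(\alpha+\beta)^2}{\alpha^2+\beta^2+2\alpha\beta e^{-t}}\right].
\end{equation*}
Both endpoints increase strictly with $t$, whereas the convex order would force these intervals to be nested. The distributions at any two times $2\leq s<t$ are thus incomparable. We do not know which weights give a monotone evolution when $k\geq3$.

Finally, we have not decided whether Theorem \ref{Th2} (ii) fails for $s\geq t_c$. We expect that it does. Both profiles then tend to zero at the origin, and the first inequalities in \eqref{Nielsen} depend on the fluctuations of the smallest singular values, which the large size limit does not see.

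\appendix
\section{Conversions with vanishing error}

The next lemma is an asymptotic form of the results of \cite{Nie,Vid}; see also \cite{VJN}. The approximation used in (a) is the steepest one of \cite{HOS}. Besides \eqref{Nielsen}, we use the following result of Vidal (\cite{Vid}). Set $\mathscr E_l:=\lambda_1+\dots+\lambda_l$. If an LOCC protocol turns $\phi$ into the pure states $\varphi_i$ with probabilities $w_i$, then
\begin{equation}\label{Vidal}
\sum_iw_i\,\mathscr E_l(\varphi_i)\leq\mathscr E_l(\phi),\qquad 1\leq l\leq N .
\end{equation}

\begin{lem}\label{Lem7}
Assume that the profiles of $\phi(N)$ and $\varphi(N)$ converge in $L^1[0,1]$ to $A$ and $B$ respectively.
\begin{enumerate}
\item[(a)] If $\int_0^\xi B\leq\int_0^\xi A$ for all $\xi$, then LOCC turn $\phi(N)$ with certainty into a unit vector whose distance to $\varphi(N)$ tends to zero.
\item[(b)] If $\theta$ is achievable from $\phi$ to $\varphi$, then $\theta\int_0^\xi B\leq\int_0^\xi A$ for all $\xi$.
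\item[(c)] If $\theta\in[0,1]$ and $\theta B\leq A$ almost everywhere, then $\theta$ is achievable from $\phi$ to $\varphi$.
\end{enumerate}
\end{lem}

\begin{proof}
We omit $N$. Two unit vectors with the same Schmidt bases and with coefficients $\lambda,\lambda'$ are at squared distance
\begin{equation}\label{Hell}
\sum_l\left(\sqrt{\lambda_l}-\sqrt{\lambda_l'}\right)^2\leq\sum_l|\lambda_l-\lambda'_l| .
\end{equation}

(a) The number $\delta:=\max_l[\mathscr E_l(\varphi)-\mathscr E_l(\phi)]$ lies in $[0,\mathscr E_{N-1}(\varphi)]$ and tends to zero. Remove a total mass $\delta$ from the coefficients of $\varphi$, exhausting them in increasing order, and add it to the largest one. The new coefficients are still ordered. For $l<N$, their partial sums are $\max(\mathscr E_l(\varphi)-\delta,0)\leq\mathscr E_l(\phi)$. By \eqref{Nielsen} the new vector can be reached from $\phi$. By \eqref{Hell} its squared distance to $\varphi$ is at most $2\delta$.

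(b) Refine the protocol, by measuring all discarded systems, so that its outcomes are pure. Let $\theta_N$ be its probability of success, and let $F_N$ be the mean of $|\langle\varphi_i,\varphi\rangle|^2$ given success. The quantity $\mathscr E_l$ is the minimal expectation of a projection of rank $l$ on the first factor. Hence
\begin{equation*}
|\mathscr E_l(\varphi_i)-\mathscr E_l(\varphi)|\leq\sqrt{1-|\langle\varphi_i,\varphi\rangle|^2}.
\end{equation*}
Keeping only the successful outcomes in \eqref{Vidal} and using the concavity of the square root, we get
\begin{equation*}
\mathscr E_l(\phi)\geq\theta_N\left(\mathscr E_l(\varphi)-\sqrt{1-F_N}\right).
\end{equation*}
Take $l=\lceil N\xi\rceil$ and let $N\to\infty$.

(c) We may assume $\theta>0$. The first party performs a measurement with two outcomes. The Kraus operator for success is diagonal in the Schmidt basis of $\phi$. Its squared entries are $\min(1,\theta\lambda_l(\varphi)/\lambda_l(\phi))$, read as $1$ when $\lambda_l(\phi)=0$. The unnormalized output has coefficients $\min(\lambda_l(\phi),\theta\lambda_l(\varphi))$, so its profile converges in $L^1$ to $\min(A,\theta B)=\theta B$. The probability of success therefore tends to $\theta$, and the normalized coefficients approach those of $\varphi$ in $\ell^1$. Local unitaries align the Schmidt bases, and \eqref{Hell} concludes the proof.
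\end{proof}

\end{document}
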